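\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb E}
\newcommand{\En}{\bar{\mathbb E}}
\newcommand{\cN}{\mathcal N}
\newcommand{\Rk}{R_{\mathrm{key}}}
\newcommand{\CL}{C_{\mathrm{list}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\save}{save}
\DeclareMathOperator{\leak}{leak}

\title{How the Myopic List-Decoding Capacity of Stochastic Codes Vanishes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A myopic jammer sees a codeword of power $P$ through Gaussian noise of variance $\sigma^2$ and then adds a signal of power $N$. If $N>P+\sigma^2$, he can subtract everything he sees. We ask what is left of the channel just below this threshold, when the encoder has private randomness but shares little or no key with the decoder. We show that list-decoding with no key has positive capacity for every $N<P+\sigma^2$. Earlier lower bounds were positive only for $N<\max\{P,(P+\sigma^2)/4\}$. We then find the exact leading term of the capacity as the jammer's deficit $\Delta=(P+\sigma^2-N)/\sigma^2$ and the key rate $\Rk$ tend to zero, at any relative speed. For $P\ge\sigma^2$ it is $\Delta^3/108$ nats without a key, and $\Delta^2\sqrt{\Rk}/16$ nats when $\Rk\gg\Delta^2$. With an unlimited key the capacity has order $\Delta^2$. The same results hold for unique decoding with $O(\log n)$ extra key bits. Our code carries the message in the subspace occupied by a strong private noise. The matching converse uses a nonlinear attack built from entropic weak optimal transport.
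\end{abstract}

\section{Introduction and prior work}

Suppose that Alice sends a message to Bob in the presence of a jammer, James. She transmits $X\in\mathbb R^n$ with $\|X\|^2\le nP$. James knows the code and sees the whole of $Z=X+W$, where $W\sim\cN(0,\sigma^2I)$. He chooses $S$ with $\|S\|^2\le nN$, and Bob receives $Y=X+S$.

Sarwate~\cite{sarwate} found the capacity $C_\infty$ of this channel when Alice and Bob share an unlimited secret key. It is positive exactly when $N<P+\sigma^2$. Beyond that point James can afford $S=-Z$, which leaves Bob with the pure noise $-W$. We call $P+\sigma^2$ the \emph{cancellation threshold}.

Zhang, Vatedka, Jaggi and Sarwate~\cite{zvjs} studied keys of finite rate $\Rk$ and introduced \emph{myopic list-decoding}, in which Bob may output a short list of messages. They showed that $C_\infty$ is achievable if
\begin{equation}\label{eq:old}
C_\infty+\Rk>C_J:=\tfrac12\ln(1+P/\sigma^2).
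\end{equation}
This condition prevents James from identifying the codeword. When it fails, their lower bound is the rate $\frac12\ln(P/N)$ achievable against an omniscient jammer, which is useless for $N\ge P$. Their encoders use no private randomness, although they suspect that it may help.

Near the cancellation threshold $C_\infty$ is small, so \eqref{eq:old} demands a key of rate almost $C_J$. With no key, James can simulate Bob's channel there, so he can decode whatever Bob can. This leads to our question. \emph{Does a jammer who can read the message still need the full power $P+\sigma^2$ to silence Alice? If so, how much gets through when he is slightly short of it?}

For list-decoding with stochastic encoders, we show that he does need the full power. We also determine the surviving rate to leading order, including the constant, as his deficit and the key rate tend to zero.

\subsection{Organization of the paper}
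Sec.~\ref{sec:overview} describes the results and methods, and Sec.~\ref{sec:compare} relates them to earlier work. Notation and tools are in Secs.~\ref{sec:notation} and~\ref{sec:prelim}, and formal statements are in Sec.~\ref{sec:results}. Sec.~\ref{sec:converse} proves the converse, with two lemmas deferred to the appendices. Sec.~\ref{sec:ach} proves achievability.

\section{Overview of results and proof techniques}\label{sec:overview}

\subsection{Overview of results}
Put
\[
\Delta=\frac{P+\sigma^2-N}{\sigma^2},\qquad p=\min\Big\{\frac P{\sigma^2},1\Big\},\qquad \zeta=\frac p{(1+p)^2}.
\]
The following statements concern stochastic encoders, with $P$ and $\sigma^2$ fixed.
\begin{itemize}
\item \textbf{No key.} The list-decoding capacity is positive if and only if $\Delta>0$. It is asymptotic to $\zeta\Delta^3/27$ as $\Delta\downarrow0$.
\item \textbf{Small key rate.} As $(\Delta,\Rk)\to(0,0)$, it is asymptotic to
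\begin{equation}\label{eq:Phi}
\Phi(\Delta,\Rk):=\min_{\lambda>0}\Big\{\lambda\Rk+\frac{\zeta(\Delta+\lambda)^4}{256\lambda}\Big\}.
\end{equation}
The key starts to matter when $\Rk$ has order $\Delta^2$. Beyond that scale, the capacity grows as $\sqrt{\Rk}$.
\item \textbf{Unique decoding.} Both statements hold for unique decoding with $O(\log n)$ further key bits.
\item \textbf{Wiretap secrecy.} In the same limit, with $\Rk>0$, the secrecy capacity is asymptotic to $\min\{\Rk,\Phi\}$.
\end{itemize}

\subsection{Proof techniques for the converse}
James sends $S=-Z+(\text{a small correction})$. A correction aligned with $Z$ saves power, but it may reveal the message. He therefore takes it to be the conditional mean of a white Gaussian vector $\Gamma$ coupled to a noisier copy of $Z$. The per-coordinate variance of $\Gamma$ is the $\lambda$ in \eqref{eq:Phi}. The correction is then dominated by $\Gamma$ in convex order, which limits what Bob can learn from it for any code.

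The coupling solves a weak transport problem. Two covariance inequalities relate the power saved and the information leaked to the spectrum of the Jacobian of the correction. This reduces an optimization over all input laws on $\mathbb R^n$ to one over two scalars.

\subsection{Proof techniques for achievability}
Each message selects a subspace of dimension about $\theta n$, with $\theta$ small. Alice fills it with private Gaussian noise of variance of order $\sigma^2/\theta$. Even if James knows the subspace, he cannot push the variance there much below $\sigma^2$, because subtracting his observation injects his own noise. To hide the subspace, he must raise all other directions to the same level. This costs about $\sigma^2$, on top of the $P$ spent on cancellation.

A deficit $\Delta$ thus leaves a variance contrast of order $\Delta$ in $\theta n$ directions, which supports a rate of order $\theta\Delta^2$. Without a key, $\theta$ can be of order $\Delta$. With a key, Alice hides a keyed pilot signal under the private noise. The pilot exposes incomplete cancellation and costs a key rate of order only $\theta^2$. This is the source of the square root.

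\section{Comparison with other works}\label{sec:compare}

Table~\ref{tab} compares the bounds near the threshold. We know of no earlier positive rate in this limit, and of no earlier upper bound for stochastic list codes below $C_\infty$. The authors of~\cite{zvjs} ask for lower bounds on the key needed to achieve $C_\infty$. Our converse shows that, near the threshold, a vanishing key rate yields only a vanishing fraction of $C_\infty$.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}\hline
Reference & Key rate & Capacity as $\Delta\downarrow0$\\\hline
\cite{sarwate,zvjs} & $\Rk\ge C_J$ & $C_\infty\sim P\sigma^2\Delta^2/(8(P+\sigma^2)^2)$\\\hline
\cite{zvjs} & $\Rk\to0$ & between $0$ and $C_\infty$\\\hline
This work & $\Rk=o(\Delta^2)$, including $0$ & $\sim\zeta\Delta^3/27$\\\hline
This work & $\Delta^2\ll\Rk\ll1$ & $\sim\Delta^2\sqrt{\zeta\Rk}/8$\\\hline
\end{tabular}
\caption{List-decoding capacity with stochastic encoders, in nats.}\label{tab}
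\end{table}

The myopic codes of~\cite{zvjs} and of Dey, Jaggi and Langberg~\cite{djl} keep James uncertain about a codeword that Bob decodes. In our code Bob never recovers the private noise, and James may be told the message. Haddadpour et al.~\cite{haddad} also let the jammer know the message, but give him no observation of the codeword. Hosseinigoki and Kosut~\cite{hk} treat list-decoding against an oblivious Gaussian jammer.

The closest idea to our code is due to Graves et al.~\cite{graves}, who use message-dependent artificial noise that an adversary cannot cancel. Their goal is authentication, so their decoder may give up when it is attacked. The passage from lists to unique decoding is Langberg's~\cite{langberg}.

The transport problem in our converse is an entropic version of the barycentric problem of Gozlan and Juillet~\cite{gj}. Beiglb\"ock et al.~\cite{bprs} study problems of this kind. Applying the Brascamp--Lieb and Cram\'er--Rao inequalities together to an entropic coupling is an idea of Chewi and Pooladian~\cite{cp}.

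\section{Notation}\label{sec:notation}

Rates are in nats. We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\preceq$ for the semidefinite order, and $\En=\frac1n\E$. The letters $G,G_1,G_2,\dots$ denote fresh standard Gaussian vectors.

The blocklength always tends to infinity first. The symbols $o_n(1)$ and ``w.h.p.'' refer to this limit. The symbols $O,o,\Omega,\asymp$ refer to $(\Delta,\Rk)\to(0,0)$. They are uniform in $n$ and in the code, but may depend on $P/\sigma^2$. The expressions $o(n)$ and $O(\log n)$ for list and key sizes have their usual meaning.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Codes.} The message $M$ and the key $K$ are independent and uniform on sets of sizes $\lceil e^{nR}\rceil$ and $\lceil e^{n\Rk}\rceil$. The codeword $X$ depends on $M$, $K$ and Alice's private randomness. The attack $S$ is a randomized function of $Z$. Both power constraints hold with probability one. From $(Y,K)$, Bob produces a list of size $e^{o(n)}$. A rate is achievable if the probability that the list misses $M$, maximized over attacks, tends to zero. The supremum of achievable rates is $\CL(\Rk)$.

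\smallskip\noindent\textbf{Tools.} We use Gaussian integration by parts, the Gaussian Poincar\'e inequality, Gaussian concentration, and the following facts.

\begin{fact}[Donsker--Varadhan]\label{f:dv}
$\E F(A,B)\le I(A;B)+\E\ln\E[e^{F(A',B)}\mid B]$, where $A'$ is a copy of $A$ independent of $B$.
\end{fact}
\begin{fact}[\cite{gsv}]\label{f:immse}
If $\E\|V\|^2<\infty$ and $Y_t=\sqrt tV+G$, then $I(V;Y_1)=\frac12\int_0^1\E\|V-\E[V|Y_t]\|^2dt$.
\end{fact}
\begin{fact}[\cite{talagrand}]\label{f:t2}
Any law $\mu$ can be coupled to $\cN(0,LI)$ with mean squared distance at most $2L\,D(\mu\,\|\,\cN(0,LI))$.
\end{fact}
\begin{fact}[Cram\'er--Rao and Brascamp--Lieb; {\cite[Lemma 2]{cp}}]\label{f:cov}
If $\Gamma$ has density $e^{-V}$ with $V$ smooth and strongly convex, then $(\E\nabla^2V(\Gamma))^{-1}\preceq\Cov\Gamma\preceq\E[(\nabla^2V(\Gamma))^{-1}]$.
\end{fact}
\begin{fact}[Entropic transport; {\cite[Sec.~1.1.4]{bprs}}]\label{f:eot}
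Fix the laws of $A$ and $B$. Let $F(a,b)\ge0$ be measurable and bounded by a sum of integrable functions of $a$ and of $b$. The coupling that minimizes $\E F(A,B)+I(A;B)$ has a density of the form $e^{-F(a,b)-f_1(a)-f_2(b)}$ with respect to the product law.
\end{fact}

\noindent\textbf{Parameters.} In all proofs we rescale so that $\sigma^2=1$, and we take $\Delta>0$ and $\Rk\ge0$ small. From now on $\lambda$ is the minimizer in \eqref{eq:Phi}. The objective is strictly convex, and its stationarity condition is
\[
\Rk=\frac{\zeta(\Delta+\lambda)^3(\Delta-3\lambda)}{256\lambda^2}.
\]
In particular $\lambda\le\Delta/3$. Define
\[
c=\frac{\Delta+\lambda}2,\qquad s=\frac{\Delta-3\lambda}{\Delta+\lambda}\in[0,1),\qquad\theta=\frac{\zeta c^2}{4\lambda}.
\]
Substitution gives
\begin{equation}\label{eq:id}
\Rk=\frac{s\theta^2}\zeta,\qquad\lambda=\frac{\theta(1-s)^2}\zeta,\qquad
\Phi=\lambda\Rk+\frac{\theta c^2}4=\frac{(1+s)\theta c^2}4=\frac{\theta c(\Delta-\lambda)}4.
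\end{equation}
If $s\le\frac12$ then $\theta\le4\zeta\lambda$, and otherwise $\theta^2\le2\zeta\Rk$. We therefore have
\begin{equation}\label{eq:scales}
\theta\to0,\qquad\Delta=O(\theta),\qquad\Rk=O(\theta^2),\qquad\lambda\theta\asymp\Delta^2,\qquad\Phi\asymp\theta\Delta^2.
\end{equation}

\section{Formal statements of main results}\label{sec:results}

\begin{theorem}\label{thm:main}
Fix $P,\sigma^2>0$ and allow stochastic encoders. As $(\Delta,\Rk)\to(0,0)$ with $\Delta>0$ and $\Rk\ge0$,
\[
\CL(\Rk)=(1+o(1))\,\Phi(\Delta,\Rk).
\]
The lower bound holds with a list size independent of $n$, even if James is told the message. The same formula holds for unique decoding with $n\Rk+O(\log n)$ nats of key, for a suitable constant in the $O(\log n)$ term.
\end{theorem}
\begin{proof}
See Secs.~\ref{sec:converse} and~\ref{sec:ach}.
\end{proof}

\begin{corollary}
With stochastic encoders, $\CL(0)>0$ if and only if $N<P+\sigma^2$. In the limit of Theorem~\ref{thm:main},
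\[
\CL(\Rk)\sim\begin{cases}\zeta\Delta^3/27,&\text{if }\Rk/\Delta^2\to0,\\ \Delta^2\sqrt{\zeta\Rk}/8,&\text{if }\Rk/\Delta^2\to\infty.\end{cases}
\]
\end{corollary}
\begin{proof}
By \eqref{eq:id} and \eqref{eq:scales}, the first case has $s\to0$ and $\lambda\sim\Delta/3$. The second has $s\to1$, $c\sim\Delta/2$ and $\theta\sim\sqrt{\zeta\Rk}$. The threshold statement follows from the first case, because $\CL(0)$ is nonincreasing in $N$.
\end{proof}

\begin{corollary}
In the limit of Theorem~\ref{thm:main}, with $\Rk>0$, the capacity for unique decoding under the secrecy constraint $I(M;Z)/n\to0$ is $(1+o(1))\min\{\Rk,\Phi\}$.
\end{corollary}
\begin{proof}
To send at rate $R<\Rk$, use key rate $R$ for a one-time pad and the rest for Theorem~\ref{thm:main}. This suffices because $\lambda\le\Delta/3$ gives $\Phi(\Delta,\Rk-R)\ge\Phi(\Delta,\Rk)-\Delta R/3$.

Conversely, the attack $S=-Z/2$ is admissible w.h.p., and under it $(M,K,2Y)$ has the law of $(M,K,Z)$. Fano's inequality then gives $R\le I(M;Z)/n+\Rk+o_n(1)$. The other upper bound is Theorem~\ref{thm:main}.
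\end{proof}

\section{Proof of converse: ``cancel-and-restore'' attack}\label{sec:converse}

Fix $\gamma\in(0,1)$, which will tend to zero at the very end. Set $L=\ln(1/\theta)$ and $g_0=(1+\gamma)\Delta/2$. Let $\Gamma\sim\cN(0,\lambda I)$, and let $\mathcal B$ be the ball of radius $\sqrt{nP}$.

\subsection{Restoration maps}
A \emph{restoration map} is a pair $(\eta,\delta)$, where $0<\eta\le\Delta$ and $\delta:\mathbb R^n\to\mathbb R^n$ is smooth with symmetric Jacobian satisfying $0\preceq\nabla\delta\preceq\eta I$. To it we associate
\[
Q=\eta I-\nabla\delta,\qquad a(x)=\E\,\delta(x+\sqrt LG),\qquad B(x)=\E\,Q(x+\sqrt LG),
\]
\[
\save(x)=\eta+\frac{\ip x{a(x)}}n,\qquad
\leak(x)=\frac1n\Big(\E\|Q(x+\sqrt LG)\|^2+\lambda\tr B(x)+\frac\lambda4\|a(x)\|^2\Big).
\]

\begin{lemma}\label{lem:transport}
There is a number $\ell_0=(1+\gamma)^4\theta c^2/4+o(\Phi)$, independent of $n$, with the following property. For every law of $X$ on $\mathcal B$, some restoration map satisfies:
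\begin{enumerate}
\item[(a)] $\E\save(X)=g_0$ and $\E\leak(X)\le\ell_0$;
\item[(b)] $\|a(x)\|\le2\Delta\sqrt{nP}$ on $\mathcal B$;
\item[(c)] $\E\phi(a(X))\le\E\phi(\Gamma)$ for every convex $\phi\ge0$.
\end{enumerate}
\end{lemma}
This lemma is the core of the converse. It is proved in Appendix~\ref{app:transport}.

\subsection{From average to pointwise guarantees}
James must obey his power constraint for each codeword, not only on average. It is enough for him to succeed on a constant fraction of the code. We find such a fraction by the averaging argument of Blackwell's approachability theorem~\cite{blackwell}.

\begin{lemma}\label{lem:local}
There is $\kappa>0$, independent of $n$, with the following property. For every law of $X$ on $\mathcal B$ there are a set $\mathcal A\subseteq\mathcal B$ of probability at least $\kappa$ and a restoration map satisfying (b), such that
\[
\save(x)\ge g_0-3\Delta^4\quad\text{and}\quad\leak(x)\le\ell_0+3\Delta^4\qquad(x\in\mathcal A),
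\]
and $\E[\phi(a(X))\mid X\in\mathcal A]\le\kappa^{-1}\E\phi(\Gamma)$ for every convex $\phi\ge0$.
\end{lemma}
\begin{proof}
Put $\tau=\Delta^8$, $J=\lceil1/\tau\rceil$, $\mathcal A_0=\mathcal B$ and $w_0=0\in\mathbb R^2$. At step $j\le J$, apply Lemma~\ref{lem:transport} to $X$ conditioned on $\mathcal A_{j-1}$. For the resulting map $(\eta_j,\delta_j)$, let
\[
b_j(x)=\big(g_0-\save(x),\ \leak(x)-\ell_0\big).
\]
Then $\|b_j\|\le1$ on $\mathcal B$, and both coordinates have nonpositive conditional mean. The vector $w_{j-1}$ will have nonnegative coordinates. By Markov's inequality, $\ip{w_{j-1}}{b_j(X)}\le\tau\|w_{j-1}\|$ with conditional probability at least $\tau/2$.

Within this event, choose $\mathcal A_j\subseteq\mathcal A_{j-1}$ of conditional probability $\Omega(\tau^3)$ on which the range of $b_j$ has diameter at most $\tau$. Let $\bar b_j$ be a point of that range, and let $w_j$ be the coordinatewise positive part of $w_{j-1}+\bar b_j$.

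We have $\|w_j\|^2\le\|w_{j-1}\|^2+2\tau J+1$, so $\|w_J\|/J\le\sqrt{3\tau}$. Also $\sum_j\bar b_j\le w_J$ coordinatewise. On $\mathcal A=\mathcal A_J$, both coordinates of $J^{-1}\sum_jb_j(x)$ are therefore at most $\sqrt{3\tau}+\tau\le3\Delta^4$.

Now average the $J$ maps. The pointwise bounds follow because $\save$ is linear and $\leak$ is convex in $(\eta,\delta)$. The last claim follows from (c) and convexity, since the law of $X$ given $\mathcal A$ is at most $\kappa^{-1}$ times its law given any $\mathcal A_j$.
\end{proof}

\subsection{What Bob learns from a dominated signal}
\begin{lemma}\label{lem:info}
Let $\Theta$ be discrete with $H(\Theta)=O(n\theta^2)$. Given $(\Theta,X)$, let $Y\sim\cN(a,I+D)$, where $a$ and $D$ are functions of $X$ with
\[
\|a\|^2=O(n\Delta^2),\qquad0\preceq D\preceq O(\Delta)I,\qquad\En\|D\|^2=O(\Phi).
\]
Suppose that $\E\phi(a)\le\kappa^{-1}\E\phi(\sqrt{\lambda'}G)$ for all convex $\phi\ge0$, where $\lambda'=(1+o(1))\lambda$ and $\kappa$ is independent of $n$. Then
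\[
\frac{I(\Theta;Y)}n\le(1+o(1))\Big[\frac{\lambda H(\Theta)}n+\frac14\En\big(\|D\|^2+2\lambda\tr D+\lambda\|a\|^2\big)\Big]+o(\Phi)+o_n(1).
\]
\end{lemma}
The proof is in Appendix~\ref{app:info}.

\subsection{The attack}
Take reliable codes of rate $R$ with $n\Rk+o(n)$ nats of key. Alice can lower the rate by drawing part of the message privately. Since $\Phi=o(\Delta^2)$, it therefore suffices to treat $R\le\Delta^2$. Then $\Theta=(M,K)$ has entropy $O(n\theta^2)$ under any conditioning.

Apply Lemma~\ref{lem:local} to the law of the codeword, and let $\tilde\delta(z)=\E\,\delta(z+\sqrt{L-2}\,G)$. James draws $G_1$ and sends
\[
S=-Z+\tilde\delta(Z+G_1)
\]
if this is admissible, and $0$ otherwise. For the rest of the proof we condition on $X\in\mathcal A$.

\smallskip\noindent\textbf{Power.} For $x\in\mathcal A$ we have $\tr B(x)/n\le\sqrt{\leak(x)}=o(\Delta)$. Integration by parts gives
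\[
\En[\|S\|^2\mid X=x]\le P+1-2\save(x)+\tfrac2n\tr B(x)+O(\Delta^2)\le N-\gamma\Delta/2.
\]
Given $x$, the norm $\|S\|$ is an $O(1)$-Lipschitz function of $(W,G_1)$. So $S$ is admissible w.h.p., and we may ignore the exceptional case. Conditioning multiplies the error probability by at most $1/\kappa$, and leaves $H(M|K)\ge nR-\ln(1/\kappa)$. Fano's inequality for lists yields
\begin{equation}\label{eq:fano}
R\le I(\Theta;Y)/n+o_n(1).
\end{equation}

\noindent\textbf{Linearization.} Expand $\delta(x+\sqrt LG)$ in Hermite polynomials of $G$. The terms of degree at most one are $a(x)+\sqrt L(\eta I-B(x))G$. The higher terms are also those of $\delta(x+\sqrt LG)-\eta\sqrt LG$, whose Jacobian in $G$ is $-\sqrt LQ$. Their total squared norm is thus at most $\frac L2\E\|Q(x+\sqrt LG)\|^2$.

Let $G_\pm=(W\pm G_1)/\sqrt2$. Passing to $\tilde\delta(x+\sqrt2G_+)$ multiplies the term of degree $k$ by $(2/L)^{k/2}$. Hence
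\[
Y=a(X)-\tfrac1{\sqrt2}\big((1-2\eta)I+2B(X)\big)G_+-\tfrac1{\sqrt2}G_-+\rho(X,G_+),\qquad\En\|\rho\|^2=O(\Phi/L).
\]
With $\tau=L^{-1/2}$, split $-G_-/\sqrt2$ as $\sqrt{1/2-\tau}\,G_2+\sqrt\tau G_3$, and write $Y=Y^\circ+(\rho+\sqrt\tau G_3)$. Since $G_3$ is independent of $(\Theta,Y^\circ,\rho)$,
\begin{equation}\label{eq:lin}
I(\Theta;Y)\le I(\Theta;Y^\circ)+I(\rho;\rho+\sqrt\tau G_3)\le I(\Theta;Y^\circ)+\frac{\E\|\rho\|^2}{2\tau}=I(\Theta;Y^\circ)+n\,o(\Phi).
\end{equation}

\noindent\textbf{Conclusion.} Given $X$, the vector $Y^\circ$ is Gaussian with mean $a$ and covariance $t_0I+2(1-2\eta)B+2B^2$, for a constant $t_0=1-o(1)$. As $0\preceq B\preceq\eta I$, Lemma~\ref{lem:info} applies to $Y^\circ/\sqrt{t_0}$ with $0\preceq D\preceq2B/t_0$. Also $\|B(x)\|^2\le\E\|Q(x+\sqrt LG)\|^2$. Combining this with \eqref{eq:fano} and \eqref{eq:lin} gives
\[
R\le(1+o(1))\big[\lambda(R+\Rk)+\ell_0\big]+o(\Phi).
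\]
Since $\lambda\to0$, \eqref{eq:id} gives $R\le((1+\gamma)^4+o(1))\Phi$. Letting $\gamma\downarrow0$ proves the converse. \hfill$\square$

\section{Achievability: signalling with the subspace of a private noise}\label{sec:ach}

Let $d=\lfloor\theta n-n^{3/4}\rfloor$ and
\[
\nu=p/\theta,\qquad\nu_1=2s(1+p)^2(1-\sqrt\theta),\qquad\nu_0=\nu-\nu_1.
\]
We write $y'$ for the first $d$ coordinates of $y$. We write $A\doteq B$ if $(A-B)/n\to0$ in probability, uniformly over attacks.

\subsection{Hiding the pilot}
Given pilots $v_k\in\mathbb R^d$ and private noise $U\sim\cN(0,\nu_0I_d)$, put
\[
X'=v_K+U,\qquad Z'=X'+W',\qquad r_k=v_k-\frac{\nu_1}{1+\nu}Z'.
\]

\begin{lemma}\label{lem:pilot}
The pilots can be chosen so that:
\begin{enumerate}
\item[(a)] w.h.p.\ $\|v_K\|^2\le n\theta\nu_1$ and $\|X'\|^2\le np$, and the Gram matrix of $(v_K,U,W')$ is $\doteq d\,\mathrm{diag}(\nu_1,\nu_0,1)$;
\item[(b)] $\ip{r_K}f/\sqrt n\to0$ in probability, uniformly over unit vectors $f$ that are randomized functions of $Z'$.
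\end{enumerate}
\end{lemma}
\begin{proof}
If $\Rk=0$ then $\nu_1=0$, and we take $v_1=0$. Otherwise we use a soft-covering argument. Draw the $n_K=\lceil e^{n\Rk}\rceil$ pilots independently from $\cN(0,\nu_1I_d)$. Then (a) holds for the ensemble. By \eqref{eq:id} and $\nu/\nu_0=1+O(\theta)$,
\[
\frac\theta2\ln\frac{1+\nu}{1+\nu_0}\le\frac{\theta\nu_1}{2\nu_0}=\Rk(1-\sqrt\theta)\frac\nu{\nu_0}<\Rk.
\]
Let $w_j$ be the ratio of the $\cN(v_j,(1+\nu_0)I)$ and $\cN(0,(1+\nu)I)$ densities at $Z'$. The last display shows that $w_K\le n_Ke^{-n\tau}$ w.h.p., for some $\tau>0$.

Given $(K,Z')$, the other weights are i.i.d. After truncation at $n_Ke^{-n\tau}$, their conditional mean is $\Pr(w_K\le n_Ke^{-n\tau}\mid Z')$, which tends to $1$ in probability. The variance of their average is at most $2e^{-n\tau}$. Hence $\sum_jw_j\ge n_K/2$ w.h.p.

Draw $\tilde K$ from the posterior of $K$ given $Z'$ and the pilots. This posterior is proportional to $(w_j)$, so $\tilde K\ne K$ w.h.p. For $j\neq K$, weighting $v_j$ by $w_j$ turns $r_j$ into an independent copy of the centered isotropic Gaussian $r_K$. Calling this copy $r^*$, we get for each $t>0$
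\[
\Pr(|\ip{r_K}{r_{\tilde K}}|>tn)\le o_n(1)+2\Pr(|\ip{r_K}{r^*}|>tn)=o_n(1).
\]
Fix pilots for which (a) holds and $\ip{r_K}{r_{\tilde K}}\doteq0$.

Let $\bar r_k=r_k\mathbf 1\{\|r_k\|^2\le n\}$, so that $\bar r_K=r_K$ w.h.p. Then (b) follows from
\[
\E\ip{\bar r_K}f^2\le\E\big\|\E[\bar r_K\bar r_K^{\mathsf T}\mid Z']\big\|\le\big(\E\ip{\bar r_K}{\bar r_{\tilde K}}^2\big)^{1/2}=n\,o_n(1).\qedhere
\]
\end{proof}

\subsection{Coding scheme}
\noindent\textbf{Encoder.} Draw independent Haar orthogonal matrices $O_m$, one for each message, and publish them. Let $x^\circ$ be $\sqrt{n(P-p)}$ times the $(d+1)$st basis vector. Alice sends $X=O_M((X',0)+x^\circ)$. If this violates her constraint she sends $0$. That event has vanishing probability and we ignore it.

\smallskip\noindent\textbf{Decoder.} With $\beta=1/(2(1+p)(1-\sqrt\theta))$, define
\[
\Lambda_k(y)=\frac c2\big(\|y'\|^2-\theta\|y\|^2\big)+c\theta\ip{x^\circ}y+c\beta\ip{v_k}{y'}.
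\]
Let $\mathcal T_k$ consist of those $y$ with $\|y\|\le\sqrt{nP}+\sqrt{nN}$ that satisfy at least one of the following:
\begin{enumerate}
\item[(i)] $\|y\|^2\le n(1+\theta^{1/4})$ and $\Lambda_k(y)\ge2n\Phi$;
\item[(ii)] $\|y'\|^2+y_{d+1}^2\ge n\sqrt\theta/(4P)$.
\end{enumerate}
If $\|v_k\|^2>n\theta\nu_1$, take $\mathcal T_k$ empty instead. Bob lists every $m$ with $O_m^{\mathsf T}Y\in\mathcal T_K$.

\subsection{The true message is listed}
Reveal $M$ to James and rotate so that $O_M=I$. Since $\|X\|^2\doteq nP$, his power constraint gives, w.h.p.,
\begin{equation}\label{eq:power}
\|Y\|^2\le2\ip XY+n(1-\Delta+o_n(1)).
\end{equation}
If $\|Y\|^2>n(1+\theta^{1/4})$, then $2\ip XY\ge n\theta^{1/4}$, and (ii) follows by Cauchy--Schwarz. It remains to show that $\Lambda_K(Y)\ge2n\Phi$ w.h.p.

Write $Y'=E+f$, where $E=X'-\frac\nu{1+\nu}Z'$ and $f=\frac\nu{1+\nu}Z'+S'$. The other coordinates of $Z$ are independent of $(K,U,W')$, so $f$ is a randomized function of $Z'$. Moreover,
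\[
E=\frac{r_K}{1+\nu_0}+\Big(U-\frac{\nu_0}{1+\nu_0}(U+W')\Big),
\]
and the bracket is an isotropic Gaussian independent of $(K,Z')$. Lemma~\ref{lem:pilot} therefore gives $\ip Ef\doteq0$ and $\ip{r_K}f\doteq0$, and then
\[
\|Y'\|^2\doteq\frac{d\nu}{1+\nu}+\|f\|^2,\qquad
\ip{X'}{Y'}\doteq\nu\,\frac{d+\ip{Z'}f}{1+\nu},\qquad
\ip{v_K}{Y'}\doteq\nu_1\frac{d+\ip{Z'}f}{1+\nu}.
\]
Insert \eqref{eq:power} into $\Lambda_K$. The terms in $x^\circ$ cancel. With $b=\theta\nu-\beta\nu_1=p-s(1+p)$ we obtain, up to terms $\doteq0$,
\[
\frac{\Lambda_K(Y)}c\ge\frac{d\nu}{2(1+\nu)}+\frac{\|f\|^2}2-b\,\frac{d+\ip{Z'}f}{1+\nu}-\frac{d(1-\Delta)}2
\ge\frac d2\Big(\Delta-\frac{(1+b)^2}{1+\nu}\Big).
\]
The second step minimizes over $f$ and uses $\|Z'\|^2\doteq d(1+\nu)$. By \eqref{eq:id}, $(1+b)^2/(1+\nu)<(1+b)^2/\nu=\lambda$. Hence w.h.p.\ $\Lambda_K(Y)\ge n\theta c(\Delta-\lambda)/2=2n\Phi$.

\subsection{The list is short}
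Fix a key $k$ with $\mathcal T_k$ nonempty, and a vector $y$ with $\|y\|^2=nt$ and $t=O(1)$. Let $\mathcal T_k^+$ be the $\Phi^2\sqrt n$-neighborhood of $\mathcal T_k$. Its points satisfy (i) or (ii) up to errors $O(n\Phi^2)$.

The vector $O_m^{\mathsf T}y$ has the law of $\sqrt{nt}\,G/\|G\|$. The event $|\|G\|-\sqrt n|\le2$ has probability at least $\frac12$ and is independent of $G/\|G\|$. We may therefore replace $O_m^{\mathsf T}y$ by $\sqrt tG$, at the price of a factor $2$ and further errors $O(\sqrt n)$ in (i) and (ii).

For (ii), a $\chi^2$ tail bound gives probability $e^{-\Omega(n\sqrt\theta)}$, because $d\le\theta n$.

For (i) we have $t\le1+o(1)$. Write $\Lambda_k(y)=\frac12\sum_i\alpha_iy_i^2+\ip hy$. For large $n$, \eqref{eq:id} and $\|v_k\|^2\le n\theta\nu_1$ give
\[
|\alpha_i|\le c,\qquad\sum_i\alpha_i\le0,\qquad\sum_i\alpha_i^2\le n\theta c^2,\qquad\|h\|^2\le n\theta c^2\big(s/2+o(1)\big).
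\]
Consequently
\[
\ln\E e^{\Lambda_k(\sqrt tG)}=\sum_i\Big[-\frac12\ln(1-t\alpha_i)+\frac{th_i^2}{2(1-t\alpha_i)}\Big]\le(1+o(1))\frac{n\theta c^2(1+s)}4=(1+o(1))n\Phi.
\]
By Markov's inequality, $\Pr(O_m^{\mathsf T}y\in\mathcal T_k^+)\le e^{-n\Phi'}$ for large $n$, where $\Phi'=(1-o(1))\Phi$.

Let $R<\Phi'$. The probability that $O_m^{\mathsf T}y\in\mathcal T_k^+$ for $\ell$ different messages is at most $(2e^{-n(\Phi'-R)})^\ell$. Take a union bound over all keys and over a $\Phi^2\sqrt n$-net of the possible outputs. There are only exponentially many such pairs. So for some $\ell$ independent of $n$, there are matrices $O_m$ for which every list has size below $\ell$. This proves the lower bound for list-decoding.

\subsection{From list-decoding to unique decoding}
We use hashing as in~\cite{langberg}. Write the message as $(m_1,\dots,m_j)$, with $j\le n$, over a field of size between $n^2$ and $2n^2$. Share two further uniform field elements $k_1,k_2$. Send the message and the tag $k_2+\sum_im_ik_1^i$ with the list code. Bob keeps the entries whose tags are correct. His list is independent of $k_1$, so a wrong message survives with probability at most $\ell j/n^2\to0$. The converse already allowed $o(n)$ extra key, so Theorem~\ref{thm:main} is proved. \hfill$\square$

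\section{Concluding remarks/future directions}
\begin{enumerate}
\item Theorem~\ref{thm:main} is sharp only in the limit $(\Delta,\Rk)\to(0,0)$. We have not determined $\CL(0)$ at a fixed deficit. Are Gaussian private noises still optimal there?
\item The constant $\zeta$ stops growing at $P=\sigma^2$. Our code puts any further power into the deterministic component $x^\circ$, which James must pay to cancel.
\item Our list size is independent of $n$ but depends on $\Delta$. We do not know the least list size that permits a positive rate as $\Delta\downarrow0$.
\end{enumerate}

\appendices

\section{Proof of Lemma~\ref{lem:transport}}\label{app:transport}

Put $\varepsilon=\theta^{1/4}$. Every positive power of $\theta$ is $o(L^{-j})$ for every fixed $j$. Let $Z^*=X+W^*$ with independent $W^*\sim\cN(0,LI)$.

\subsection{The coupling}
For $\eta>0$ write $\tilde\eta=(1+\varepsilon)\eta$. Over all couplings of $Z^*$ and $\Gamma$, maximize
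\begin{equation}\label{eq:J}
\tilde\eta\,\E\ip{Z^*}\Gamma-\tfrac12\E\big\|\E[\Gamma|Z^*]\big\|^2-\varepsilon\lambda\,I(Z^*;\Gamma).
\end{equation}
The set of couplings is weakly compact, and the first term is continuous on it. The quantity $\E\|\E[\Gamma|Z^*]\|^2$ is convex and lower semicontinuous, being the supremum of $2\E\ip{h(Z^*)}\Gamma-\E\|h(Z^*)\|^2$ over bounded continuous $h$. Mutual information is lower semicontinuous, and strictly convex where finite. So \eqref{eq:J} has a unique maximizer. It depends weakly continuously on $\eta$, because the objective does so uniformly.

Take this coupling, make $X-Z^*-\Gamma$ a Markov chain, and set
\[
\delta(z)=\E[\Gamma|Z^*=z],\qquad\xi(z)=\frac{\tilde\eta z-\delta(z)}{\varepsilon\lambda}.
\]
Perturbing towards any other coupling, and using the convexity of $I$, shows that ours also maximizes $\E\ip{\xi(Z^*)}\Gamma-I(Z^*;\Gamma)$ with $\xi$ held fixed. Apply Fact~\ref{f:eot} with the cost $\|\xi(z)-g\|^2/2$. The coupling has density $\exp(\ip{\xi(z)}g-\psi(z)-\Psi(g))$ with respect to the product law.

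The marginal constraint on $\Gamma$ exhibits $\Psi$ as a log-Laplace transform that is finite almost everywhere. It therefore has a version that is finite, smooth and convex everywhere, with
\begin{equation}\label{eq:Psi}
\nabla\Psi(\Gamma)=\E[\xi|\Gamma],\qquad\nabla^2\Psi(\Gamma)=\Cov(\xi|\Gamma).
\end{equation}
Write $\Cov(\Gamma|Z^*)=\lambda\Sigma$. Fact~\ref{f:cov} gives
\begin{equation}\label{eq:cov}
\Sigma^{-1}-I\preceq\lambda\E[\nabla^2\Psi\mid Z^*],\qquad\Sigma\preceq\E[(I+\lambda\nabla^2\Psi)^{-1}\mid Z^*]\preceq I.
\end{equation}

Let $F(\xi)=\ln\E e^{\ip\xi\Gamma-\Psi(\Gamma)}$. Then $\delta=\nabla F(\xi)$, $\nabla^2F(\xi)=\lambda\Sigma$, and $\tilde\eta z=\varepsilon\lambda\xi+\nabla F(\xi)$. The right side of the last equation is the gradient of a smooth strongly convex function of $\xi$, and hence a diffeomorphism. So $\delta$ has a smooth version, and
\[
\nabla\delta=\tilde\eta\,\Sigma(\Sigma+\varepsilon I)^{-1},\qquad Q=\eta\varepsilon(I-\Sigma)(\Sigma+\varepsilon I)^{-1}.
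\]
In particular $0\preceq\nabla\delta\preceq\eta I$.

We have $a(X)=\E[\Gamma|X]$, which gives (c). The map $a$ is monotone and $\eta$-Lipschitz, and $\E a(X)=0$. It follows that $u:=\En\ip X{a(X)}$ lies in $[0,\eta P]$, and that (b) holds if $\eta\le\Delta$. Also $u=\En\ip{\E[X|Z^*]}\Gamma$ is continuous in $\eta$. We can therefore fix $\eta\in[g_0/(1+P),g_0]$ such that
\[
\E\save(X)=\eta+u=g_0.
\]
Note that $\eta\asymp\Delta$ and $\eta^2/\lambda\asymp\theta$. It remains to bound $\E\leak(X)$.

\subsection{A bound on the spectrum}
Let $\chi_i\in(0,1]$ be the eigenvalues of $\Sigma$. Put $y_i=1+\varepsilon(1-\chi_i)/\chi_i$ and $h=\En\sum_i(y_i-1)$. The eigenvalues of $Q$ are $\eta q_i$, where
\[
q_i=\frac{y_i-1}{y_i+\varepsilon}\le1-\frac1{y_i}.
\]
Thus $\En\tr Q\le\eta h$ and $\En\|Q\|^2\le\eta^2h$. By \eqref{eq:Psi}, integration by parts and \eqref{eq:cov},
\begin{equation}\label{eq:h1}
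\tilde\eta\,\En\ip{Z^*}\delta-\En\|\delta\|^2=\varepsilon\lambda\,\En\ip\xi\Gamma=\varepsilon\lambda^2\,\En\tr\nabla^2\Psi\ge\lambda h.
\end{equation}
Write $\delta(Z^*)=a(X)+\eta W^*-\rho$. Then $\E[\rho|X]=0$ and $\En\ip{W^*}\rho=L\En\tr Q$. The Poincar\'e inequality gives $\En\|\rho\|^2\le L\eta^2h$. Expanding the left side of \eqref{eq:h1} now yields
\[
\lambda h+\En\|a\|^2\le\tilde\eta u+\varepsilon\eta^2L+\eta^2Lh.
\]
Since $\eta^2L=o(\lambda)$, this shows first that $h=O(\theta)$, and then that
\begin{equation}\label{eq:h}
\lambda h+\En\|a\|^2\le\eta u+o(\Delta^2).
\end{equation}

\subsection{Counting the small eigenvalues}
Call $\chi_i$ \emph{small} if $\chi_i<\sqrt\varepsilon$, and let $f_0$ be the expected fraction of small eigenvalues. We claim that
\begin{equation}\label{eq:rank}
f_0\le\En\|a\|^2/\lambda+o(\theta).
\end{equation}
By the law of total variance and the Poincar\'e inequality,
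\begin{equation}\label{eq:trace}
\En\tr(I-\Sigma)=\frac{\En\|\delta\|^2}\lambda\le\frac{\En\|a\|^2}\lambda+\frac{L\eta^2}\lambda=O(L\theta).
\end{equation}
In particular $f_0=O(L\theta)$. To prove \eqref{eq:rank}, we show that the other eigenvalues account for the term $L\eta^2/\lambda$.

Let $T=\lambda\xi(Z^*)/\eta$. Then $T=T_0(X)+W^*+\rho/(\varepsilon\eta)$ for some function $T_0$. The maximum in \eqref{eq:J} is nonnegative, and its first two terms sum to at most $\tilde\eta^2\E\|Z^*\|^2/2$. Hence
\[
I(W^*;X,\Gamma)=I(Z^*;\Gamma|X)\le I(Z^*;\Gamma)=O(nL\theta/\varepsilon).
\]
Apply Fact~\ref{f:t2} conditionally on $(X,\Gamma)$. We obtain $W^{**}\sim\cN(0,LI)$, independent of $(X,\Gamma)$, such that
\[
T=T_0(X)+W^{**}+\rho',\qquad\En\|\rho'\|^2=O(L^2\theta/\varepsilon^2)=O(L^2\varepsilon^2).
\]

Let $\Pi(\Gamma)$ project onto the eigenvectors of $\Cov(T|\Gamma)$ with eigenvalue at most $(1-\sqrt\varepsilon)^2L$, and put $r=\En\tr\Pi$. Independence and the triangle inequality give
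\[
(1-\sqrt\varepsilon)\sqrt{Lr}\ge\big(\En\|\Pi(T-\E[T|\Gamma])\|^2\big)^{1/2}\ge\sqrt{Lr}-O(L\varepsilon).
\]
So $r=O(L\varepsilon)$. By \eqref{eq:Psi}, $\lambda\nabla^2\Psi\succeq b(I-\Pi)$ with $b=(1-\sqrt\varepsilon)^2L\eta^2/\lambda$. Then \eqref{eq:cov} gives
\[
I-\Sigma\succeq\frac b{1+b}\,\E[I-\Pi\mid Z^*].
\]
Take the trace against the projection onto the eigenvectors of $\Sigma$ whose eigenvalues are not small:
\[
\En\sum_{\chi_i\ge\sqrt\varepsilon}(1-\chi_i)\ge\frac b{1+b}(1-f_0-r)=\frac{L\eta^2}\lambda-o(\theta).
\]
Subtracting this from \eqref{eq:trace} bounds $(1-\sqrt\varepsilon)f_0$ and proves \eqref{eq:rank}.

\subsection{The scalar problem}
If $\chi_i$ is not small, then $q_i\le\sqrt\varepsilon(1-\chi_i)$. By \eqref{eq:trace}, these eigenvalues contribute $O(\Delta^2\sqrt\varepsilon L\theta)=o(\Phi)$ to $\E\leak(X)$.

Put $f=\max\{f_0,\En\|a\|^2/\lambda\}$ and $\eta'=\eta+\lambda/2$. Let $m$ be the measure on $[1,\infty)$ that gives each set $\frac1n$ times the expected number of small $\chi_i$ with $y_i$ in that set, together with an atom of mass $f-f_0$ at $1$. Its total mass is $f$. Completing the square in the definition of $\leak$ gives
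\begin{equation}\label{eq:leak}
\E\leak(X)\le\int\Big(\eta\big(1-\tfrac1y\big)+\frac\lambda2\Big)^2dm+o(\Phi)=\eta'^2\int\Big(1-\frac\eta{\eta'y}\Big)^2dm+o(\Phi).
\end{equation}
Since $\eta'\le(1+\gamma)c$, we are done if $f\le\theta/4$. Assume that $f>\theta/4$.

By \eqref{eq:h} and \eqref{eq:rank}, $\lambda\int y\,dm\le\lambda(f+h)\le\eta u'$ for some $u'=u+o(\Delta)$. Define
\[
p'=\frac{u'^2}{\lambda f},\qquad\bar y=\frac{\eta'u'}{\lambda f}\ge1,\qquad c'=\eta'+u'\le(1+\gamma+o(1))c.
\]
Cauchy--Schwarz gives $u^2\le P\lambda f$. As $\lambda f=\Omega(\Delta^2)$, we get $p'\le P+o(1)$. Solving for $\eta'$ and $f$ gives
\[
\eta'=\frac{c'\bar y}{\bar y+p'},\qquad f=\frac{c'^2p'}{\lambda(\bar y+p')^2}.
\]
Let $\varphi(y)=(y-1)/4$ on $[1,2]$, and $\varphi(y)=(1-1/y)^2$ for $y\ge2$. This function is increasing and concave, and it majorizes $(1-1/y)^2$ on $[1,\infty)$. By Jensen's inequality, the main term of \eqref{eq:leak} is at most
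\[
\eta'^2f\varphi(\bar y)=\frac{c'^4p'}\lambda\cdot\frac{\bar y^2\varphi(\bar y)}{(\bar y+p')^4}.
\]
On $(1,2]$ the last factor increases with $\bar y$, because its logarithmic derivative is at least $\frac1{\bar y-1}-\frac2{\bar y}\ge0$. For $\bar y\ge2$ it equals $(\bar y-1)^2/(\bar y+p')^4$, which is at most $1/(16(1+p')^2)$ by the AM--GM inequality. Finally, $p'/(1+p')^2\le\zeta+o(1)$. Therefore
\[
\E\leak(X)\le\frac{(1+\gamma)^4\zeta c^4}{16\lambda}+o(\Phi)=(1+\gamma)^4\frac{\theta c^2}4+o(\Phi).
\]
All estimates are uniform in $n$ and in the law of $X$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:info}}\label{app:info}

Realize $Y$ as $Y_1$, where $Y_t=\sqrt tV+G$ and $V=a+D^{1/2}G_1$. Let a hat denote conditional expectation given $(Y_t,\Theta)$. By Fact~\ref{f:immse},
\begin{equation}\label{eq:area}
I(\Theta;Y)=I(V;Y)-I(V;Y|\Theta)\le\frac12\int_0^1\E\|\hat V\|^2dt.
\end{equation}
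Fix $t\in(0,1]$. Measure random vectors in the norm $(\En\|\cdot\|^2)^{1/2}$, and put $\omega=\sqrt\Phi$. By \eqref{eq:scales}, $\Delta^2=o(\omega)$ and $\omega=o(\Delta)$.

Let $A=D(I+tD)^{-1}$. Then
\[
\tilde V:=\E[V|X,\Theta,Y_t]=a+\sqrt tAY_t-tAa,\qquad\En\|AY_t\|^2\le\En\|D\|^2+O(\Delta^4).
\]
Hence $\tilde V-a=O(\omega)$ and $\tilde V=O(\Delta)$. By conditioning and Jensen's inequality,
\begin{equation}\label{eq:Vhat}
\hat V=\hat a+\sqrt t\hat AY_t+o(\omega),\qquad\En\|\hat AY_t\|^2\le\En\|D\|^2+o(\Phi).
\end{equation}
Comparing the law of $Y_t$ given $X$ with $\cN(0,I)$ gives
\[
\mathcal I:=\frac{I(X;Y_t,\Theta)+\ln(1/\kappa)}n\le\frac{H(\Theta)}n+\frac t2\En\|a\|^2+\frac14\En\|D\|^2+o_n(1).
\]
In particular $\lambda\mathcal I=O(\lambda\theta^2)=O(\Phi)$ for large $n$.

\smallskip\noindent\textbf{The mean term.} Apply Fact~\ref{f:dv} to $\ip a{\hat a}/\lambda'$, viewed as a function of $X$ and $(Y_t,\Theta)$. Convex domination gives $\En\|\hat a\|^2/\lambda'\le\mathcal I+\En\|\hat a\|^2/(2\lambda')$. Thus
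\begin{equation}\label{eq:ahat}
\En\|\hat a\|^2\le2\lambda'\mathcal I,\qquad\text{and so}\quad\hat a=O(\omega).
\end{equation}

\noindent\textbf{The cross term.} The derivative of $\hat A_{ij}$ in the $j$th coordinate of $Y_t$ is $\sqrt t\Cov(A_{ij},V_j\mid Y_t,\Theta)$. Substitute $Y_t=\sqrt tV+G$ and integrate by parts in $G$:
\begin{align*}
\En\ip{\hat a}{\hat AY_t}=\En\ip a{\hat AY_t}
&=\sqrt t\,\En\ip a{\hat A\tilde V}+\sqrt t\,\En\ip{\hat a}{A(\tilde V-\hat V)}\\
&=\sqrt t\,\En\ip a{\hat Aa}+O(\Delta^2\omega).
\end{align*}
The error is $o(\Phi)$. Next apply Fact~\ref{f:dv} to $\ip a{\hat Aa}/(\lambda'\sqrt\Delta)$, whose exponential is convex in $a$. Since $0\preceq\hat A\preceq O(\Delta)I$, the Gaussian log-moment is
\[
-\tfrac12\ln\det(I-2\hat A/\sqrt\Delta)=(1+o(1))\tr\hat A/\sqrt\Delta.
\]
Therefore
\begin{equation}\label{eq:cross}
\En\ip a{\hat Aa}\le(1+o(1))\lambda\,\En\tr D+\lambda'\sqrt\Delta\,\mathcal I=(1+o(1))\lambda\,\En\tr D+o(\Phi).
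\end{equation}

Combining \eqref{eq:Vhat}--\eqref{eq:cross}, we have, uniformly in $t$,
\[
\En\|\hat V\|^2\le(1+o(1))\Big[\frac{2\lambda H(\Theta)}n+t\,\En\big(\lambda\|a\|^2+2\lambda\tr D+\|D\|^2\big)\Big]+o(\Phi)+o_n(1).
\]
Integrating this in \eqref{eq:area} proves the lemma. \hfill$\square$

\end{document}
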